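# Optimal Fixed Compression for Decentralized Learning with Operator Splitting Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator splitting method repeats one fixed iteration, whereas its compressed variants, such as the Communication Compressed Edge-Consensus Learning (C-ECL), redraw the compression operator in every round. In this work, we determine how fast a fixed iteration can converge when each edge carries only a prescribed number of linear combinations of the rows of a parameter matrix. On every network, in the worst case over the losses and the node weights, the optimal number of rounds is $\Theta(D_k\sqrt\kappa\log(1/\varepsilon))$. Here, $\kappa$ is the condition number, and $D_k$ is the diameter measured by minimum-cost flows that carry one model within the edge budgets. Thus, fixed compression slows convergence only through the detours that it forces. The lower bound allows arbitrary memory and any number of local steps, and the upper bound runs the Peaceman-Rachford splitting over a linear network code. Moreover, we show that the ECL with fixed masks is optimal up to logarithmic factors, and that it converges from every initial state under the smallest budgets for which this is possible.

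## 1 Introduction

In decentralized learning, nodes train a common model by exchanging messages with their neighbors. The Gossip-based algorithms [1] average neighboring models and suffer when the local data differ. Operator splitting methods such as the Edge-Consensus Learning (ECL) [2, 3] remove this bias with dual variables, but each of their messages is as large as the model.

Takezawa, Niwa, and Yamada [4] proposed the C-ECL, which shortens these messages with random *linear* compression operators, and studied how compression affects the linear rate. However, the analysis of one algorithm does not tell us which slowdown is unavoidable. Linearity also suggests another design. A linear operator can be fixed and absorbed into the iteration, so that there is no compression noise at all.

In this work, we determine the optimal rate of such fixed iterations on every network and for all edge budgets, up to a constant factor in the number of rounds. Let $\delta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The optimal worst-case contraction per round lies between
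$$\delta^{1/D_k}\qquad\text{and}\qquad\delta^{1/(2\lceil D_k\rceil)},$$
where $D_k$ is the largest, over pairs of nodes, of the least *average* path length with which one model can be routed between them. In particular, linear convergence is possible exactly when every cut can carry one model.

Furthermore, we propose a simple variant, the *Fixed-mask ECL (F-ECL)*, which is optimal up to logarithmic factors. On the fully connected graph with $n$ nodes, it needs a factor $\Omega(n)$ fewer rounds than the C-ECL at the same compression ratio $2/n$. We also determine how much can be gained by letting the iteration vary with time.

**Notation:** $\|\cdot\|$ denotes the Frobenius norm of a variable and the operator norm of a linear map. $\mathbf w[c]$ denotes the $c$-th row of $\mathbf w$.

## 2 Related Work

### 2.1 Decentralized Learning

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. We consider
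$$\min_{\mathbf w\in\mathbb R^{d\times m}}\ \sum_{i\in\mathcal V}p_if_i(\mathbf w),\tag{1}$$
where only the node $i$ can access $f_i$. The known weights $p_i>0$ sum to one and represent, for example, the shares of the data. We write $p(\mathcal S)=\sum_{i\in\mathcal S}p_i$.

### 2.2 Gossip-based Algorithms and Lower Bounds

Compression has been combined with gossip [5, 6] and with linearly convergent primal-dual methods [7, 8]. The resulting upper bounds involve a spectral gap and a compression error. Kovalev et al. [7] showed that a graph-dependent amount of compression is free for their non-accelerated method. Fixed sparsification patterns appear in [9], and fixed projections on the edges in [10].

Without compression, the optimal number of rounds is of order $\sqrt\kappa\log(1/\varepsilon)$ times the diameter [11, 12]. Under bandwidth constraints, Tyurin [13] characterized stochastic non-convex optimization by minimum cuts, and Zhou and Sun [14] bounded the throughput of All-Reduce by cuts and tree packings. These results do not determine the linear rate of a fixed iteration with short messages.

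### 2.3 Edge-Consensus Learning

The ECL imposes $\mathbf A_{i|j}\mathbf w_i+\mathbf A_{j|i}\mathbf w_j=\mathbf 0$ on each edge, where $\mathbf A_{i|j}=-\mathbf A_{j|i}=\pm\mathbf I$, and applies the Douglas-Rachford splitting to the dual problem:
$$\mathbf w_i=\arg\min_{\mathbf w}\Big\{p_if_i(\mathbf w)+\frac\alpha2\sum_{j\sim i}\Big\|\mathbf A_{i|j}\mathbf w-\frac{\mathbf z_{i|j}}\alpha\Big\|^2\Big\},\qquad \mathbf y_{i|j}=\mathbf z_{i|j}-2\alpha\mathbf A_{i|j}\mathbf w_i,$$
$$\mathbf z_{i|j}\leftarrow\mathbf z_{i|j}+\theta(\mathbf y_{j|i}-\mathbf z_{i|j}).\tag{2}$$
The C-ECL applies a fresh random linear operator to the last difference. The rate stated in [4, Theorem 1] depends on the graph only through its degrees, and Corollary 2 below shows that this cannot hold on long rings. The proof in [4] uses strong convexity of the dual objective, which fails once a node has two neighbors.

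The theory of resolvent splittings determines the least *memory* of a fixed iteration with scalar coefficients [15, 16] and optimizes over such iterations [17]. We study the corresponding question for communication, with matrix coefficients.

## 3 Proposed Method

### 3.1 Compression Operator

Each edge $e$ has an integer budget $k_e\ge1$, which is the number of rows that it carries per round in each direction. When all budgets equal $\tau d$, we call $\tau$ the compression ratio.

**Definition 1 (Stationary Method).** Each node stores finitely many rows. In every round, it runs the same finite program on these rows and on the rows sent to it in the previous round. The program may

1. form linear combinations of available rows with fixed real coefficients;
2. stack $d$ available rows into $\mathbf z$ and evaluate $\nabla f_i(\mathbf z)$ or $\arg\min_{\mathbf w}\{f_i(\mathbf w)+\frac12\langle\mathbf w-\mathbf z,\mathbf N(\mathbf w-\mathbf z)\rangle\}$ for a fixed positive definite $\mathbf N\in\mathbb R^{d\times d}$.

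The node then updates its memory, outputs $\mathbf w_i^{(r)}$, and sends at most $k_e$ rows along each incident edge $e$. Memory and messages start at zero. The programs may depend on all problem parameters, but not on the losses.

**Example 1.** The ECL, gradient tracking, and momentum methods with constant parameters are stationary, with any fixed number of local steps. They remain stationary when a message $\mathbf y$ is replaced by a fixed sketch $\mathbf P\mathbf y$ with $\mathbf P\in\mathbb R^{k_e\times d}$, with or without error feedback.

### 3.2 Fixed-mask Edge-Consensus Learning

For each row $c$, we choose a rooted spanning tree $G_c$, so that each edge $e$ belongs to at most $k_e$ of the $d$ trees. We impose consensus on the row $c$ only along $G_c$. For an edge $ij$ of $G_c$, let $\omega_{ij}^c$ be the total weight $p$ of the subtree below it.

Alg. 1 is Eq. (2) with $\theta=1$ for these constraints, scaled by $\sqrt{\omega^c_{ij}}$, after a change of variables. The choice of $\omega$ is the reflection-free condition of wave digital filters [18].

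> **Algorithm 1:** Round $r$ of the F-ECL at the node $i$.
>
> 1. $\mathbf w_i^{(r)}\leftarrow\arg\min_{\mathbf w}\big\{p_if_i(\mathbf w)+\frac\alpha2\sum_c\sum_{j:\,ij\in G_c}\omega_{ij}^c\|\mathbf w[c]-\mathbf z^{(r)}_{i|j}[c]\|^2\big\}$.
> 2. For each $c$ and $j$ with $ij\in G_c$, transmit $2\mathbf w_i^{(r)}[c]-\mathbf z_{i|j}^{(r)}[c]$ to $j$.
> 3. Store the corresponding row received from $j$ as $\mathbf z_{i|j}^{(r+1)}[c]$.

### 3.3 Coded Splitting

To remove the logarithmic losses of the F-ECL, we mix the rows. Let $\zeta$ denote a delay of one round. The coded splitting is the delayed Peaceman-Rachford iteration
$$\mathbf z_i=2\hat{\mathbf s}_i-\zeta^{2h}\mathbf y_i,\qquad\mathbf w_i=\operatorname{prox}_{f_i/\alpha}(\mathbf z_i),\qquad\mathbf y_i=2\mathbf w_i-\mathbf z_i,\tag{3}$$
where $\hat{\mathbf s}_i$ approximates $\zeta^{2h}\sum_jp_j\mathbf y_j$ and is exact in the limit. We construct $\hat{\mathbf s}_i$ in three steps. (See Sec. C for details.)

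First, the nodes forward generic linear combinations, as in network coding [19]. One code then connects a root to all nodes.

Second, we turn unequal delays into their average. For example, suppose that two rows $x_1,x_2$ must use two routes with delays $1$ and $2h-1$. We send $\zeta^{h-1}x_1+\epsilon x_2$ on the first route and $x_1$ on the second. The received rows $b_1,b_2$ satisfy
$$b_1=\zeta^hx_1+O(\epsilon),\qquad(\zeta^{h-1}b_1-b_2)/\epsilon=\zeta^hx_2.$$
We show that one encoder can do this for all receivers at once.

Third, aggregation and broadcast share the same messages. The nodes inject only small multiples of the increments of $\mathbf y_i$, and the root cancels its own broadcast and sums the increments. The interference at the other nodes is small and vanishes in the limit. Walkman [20] uses increments in a similar way with a single token.

## 4 Convergence Analysis

In this section, we state our results. The proofs are presented in Secs. B–E.

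### 4.1 Assumptions

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.

**Assumption 2.** Each row has $m\ge2$ entries.

Both assumptions hold throughout, although only the lower bounds use Assumption 2. Let $\mathbf w^\star$ be the solution of Eq. (1). A method *has rate* $\rho\in(0,1)$ if $\limsup_r\|\mathbf w_i^{(r)}-\mathbf w^\star\|^{1/r}\le\rho$ for all nodes and all losses. Let $\rho^\star(p)$ be the infimum of the rates of stationary methods.

**Definition 2 (Flow Distance).** For disjoint non-empty $\mathcal S,\mathcal T\subset\mathcal V$, let $\operatorname{cost}(v)$ be the minimum cost of a flow of value $v$ from $\mathcal S$ to $\mathcal T$, where each edge has unit cost and capacity $k_e$ in each direction. It is infinite if no such flow exists. We define
$$\operatorname{dist}_k(\mathcal S,\mathcal T)=\frac{\operatorname{cost}(d)}d,\qquad D_k=\max_{i\ne j}\operatorname{dist}_k(i,j),\qquad R_k=\min_i\max_{j\ne i}\operatorname{dist}_k(i,j).$$

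We have $1\le R_k\le D_k$. Without compression, these are the usual radius and diameter.

### 4.2 Convergence Rates

**Theorem 1.** *If some cut has total budget less than $d$, no stationary method converges linearly for all losses. Otherwise,*
$$\delta^{1/D_k}\ \le\ \sup_p\rho^\star(p)\ \le\ \delta^{1/(2\lceil R_k\rceil)}.$$
*The upper bound is achieved by the coded splitting, with one proximal step per node and round.*

Because $2\lceil R_k\rceil\le4D_k$, the optimal number of rounds is $\Theta(D_k\sqrt\kappa\log(1/\varepsilon))$ as $\varepsilon\to0$, for $\kappa\ge2$. The two bounds coincide when $D_k=2\lceil R_k\rceil$. The lower bound follows from a statement for given weights.

**Theorem 2.** *Let $\mathcal S,\mathcal T$ be disjoint and non-empty, and let $q=\min\{p(\mathcal S),p(\mathcal T)\}$. If a stationary method has rate $\rho$, then*
$$\operatorname{dist}_k(\mathcal S,\mathcal T)\,\log\frac1\rho\ \le\ \operatorname{arcosh}\Big(1+\frac1{q(\kappa-1)}\Big)\ \le\ \sqrt{\frac2{q(\kappa-1)}}.$$

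Next, we analyze the F-ECL. Let $\|\mathbf z\|_\omega^2=\sum_{i,j,c}\omega^c_{ij}\|\mathbf z_{i|j}[c]\|^2$.

**Theorem 3.** *Suppose that all trees have depth at most $h$ and that $\alpha=\sqrt{\mu L}$. Then Alg. 1 has a fixed point $\bar{\mathbf z}$, and for every $\mathbf z^{(0)}$,*
$$\|\mathbf z^{(r)}-\bar{\mathbf z}\|_\omega\le\delta^{\frac r{2h}-1}\|\mathbf z^{(0)}-\bar{\mathbf z}\|_\omega.$$
*The outputs converge to $\mathbf w^\star$ with rate $\delta^{1/(2h)}$.*

**Corollary 1.** *Let $R_k<\infty$ and $\ell=\lceil\log_2n\rceil$. With the budgets $24\ell k_e$, the F-ECL attains the rate $\delta^{1/(8\ell R_k)}$.*

Like gradient tracking, the coded splitting relies on its initialization. We call a stationary method *unconditionally convergent* if, for all losses and all initial memory and messages, these variables converge and the outputs converge to $\mathbf w^\star$. This is the usual requirement on a resolvent splitting [15].

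**Theorem 4.** *An unconditionally convergent stationary method exists if and only if $G$ has $d$ spanning trees that use each edge $e$ at most $k_e$ times.*

Thus, the F-ECL applies whenever any unconditionally convergent method does. For constraints of the form $\mathbf P_e(\mathbf w_i-\mathbf w_j)=\mathbf 0$, this threshold is known from rigidity theory [21]. Theorem 4 allows arbitrary memory and relaying.

In contrast to fixed masks, the random masks of the C-ECL cost a factor $1/\tau$.

**Corollary 2.** *Let the C-ECL start at zero and keep each entry with probability $\tau$, independently across rounds, with any $\alpha,\theta>0$. If $\mathbb E\|\mathbf w_i^{(r)}-\mathbf w^\star\|=O(\rho^r)$ for all nodes and losses, then for all $\mathcal S,\mathcal T$ at graph distance $\Delta\ge1$, with $q$ as in Theorem 2,*
$$1-\rho\le\frac{4\theta\tau}\Delta\sqrt{\frac2{q(\kappa-1)}}.$$

Finally, the flow distance also governs *time-varying* methods, whose programs in Definition 1 may depend on the round and on shared randomness. Let $P^\star=\min\{P>0:D_{Pk}\le P\}$, where $Pk$ denotes the budgets multiplied by $P$.

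**Theorem 5.** *For every $p$, some time-varying method has rate $\delta^{1/(8P^\star)}$. For every $\rho<\delta^{2/P^\star}$, there are weights $p$ for which no time-varying method guarantees $\mathbb E\|\mathbf w_i^{(r)}-\mathbf w^\star\|\le C\rho^r\max_j\|\nabla f_j(\mathbf 0)\|$ with a constant $C$ independent of the losses.*

## 5 Network Topology

In this section, we evaluate the bounds for a common ratio $\tau\le1$, assuming that $d$ is suitably divisible. We report no numerical experiments.

**Table 1:** The least compression ratios, and the flow diameter for every feasible ratio.

| Network | Least $\tau$ (Theorem 1) | Least $\tau$ (Theorem 4) | $D_k$ |
|---|---|---|---|
| Chain | $1$ | $1$ | $n-1$ |
| Ring | $1/2$ | $(n-1)/n$ | between $\lfloor n/2\rfloor$ and $n/2$ |
| Hypercube | $1/\log_2n$ | $2(n-1)/(n\log_2n)$ | between $\log_2n$ and $\log_2n+1$ |
| Fully connected graph | $1/(n-1)$ | $2/n$ | $2-\tau$ |

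The second and fourth columns follow from the standard families of edge-disjoint paths. For the third column, counting edges gives $\tau\ge(n-1)/|\mathcal E|$. On an edge-transitive graph, the images of a breadth-first tree under the automorphisms attain this value.

On all four networks, every feasible ratio preserves the order of the optimal uncompressed rate. Since $P^\star$ lies between the usual diameter and $D_k$, time variation gains at most a constant factor at these ratios.

On the chain, the ring, and the fully connected graph, Theorem 2 also gives the matching order for *equal* weights, by taking two distant sets of linear size. On the fully connected graph with $\tau=2/n$, the F-ECL uses stars and has rate $\sqrt\delta$. The C-ECL with $\theta\le2$ needs $\Omega(n\sqrt\kappa)$ rounds per constant reduction of the error.

## 6 Conclusion

In this work, we showed that minimum-cost flows determine the optimal rate of a fixed iteration with linear compression, and that the ECL with fixed masks comes within logarithmic factors of this rate.

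The results have three limitations. First, they concern row-wise linear operations and count real numbers, not bits. The coded splitting can have badly scaled coefficients, whereas the F-ECL uses only the subtree weights. Second, a factor of at most four in the number of rounds remains in Theorem 1. Third, Theorem 1 takes the worst case over the weights, and we do not determine $\rho^\star(p)$ for every given $p$.

## A Preliminary

We identify a sequence $(x^{(r)})_{r\ge0}$ with the series $\sum_r\zeta^rx^{(r)}$. A *filter* is a matrix of real rational functions of $\zeta$ without a pole at zero. A node can apply a filter using finite memory. Every square filter with nonzero determinant has a Smith form $X\operatorname{diag}(\zeta^{h_1},\dots,\zeta^{h_d})Y$, where $X$, $Y$, and their inverses are filters. A polynomial matrix is *unimodular* if its inverse is polynomial.

We use the following known facts.

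**(F1)** [22, Theorem 1] For $\alpha=\sqrt{\mu L}$, the map $2\operatorname{prox}_{f_i/\alpha}-\mathrm{Id}$ is $\delta$-Lipschitz.

**(F2)** [23] The function $\operatorname{cost}$ is convex and piecewise linear on its domain. It is finite at $v$ exactly when every separating cut has budget at least $v$. For integer $v$, it is attained by $v$ paths that use no edge in both directions.

**(F3)** (Tutte and Nash-Williams; see [23].) The trees in Theorem 4 exist if and only if, for every partition of $\mathcal V$ into $t$ parts, the edges between the parts have total budget at least $(t-1)d$.

**(F4)** (Jensen's formula.) If $\sum_jc_jx^j=c_0\prod_l(1-y_lx)$ and $t>0$, then $|c_0|\prod_l\max\{1,t|y_l|\}\le\sum_j|c_j|t^j$.

## B Lower Bound for Stationary Methods

Our losses are a two-column analogue of the alternating constructions in [11, 12]. Conformal maps were used to bound the rates of centralized iterations in [24], and the link between determinants and disjoint paths is classical [25]. We combine these ideas by following $d$ poles at once.

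### B.1 Hard Instances

Let $u,v\in\mathbb R^m$ be unit vectors, $x=\langle u,v\rangle^2\in[0,1]$, and $a\in\mathbb R^d$. We define
$$f_i(\mathbf w)=\frac\mu2\|\mathbf w\|^2+\begin{cases}\frac{L-\mu}2\|\mathbf wu\|^2-\langle a,\mathbf wu\rangle&(i\in\mathcal S),\\ \frac{L-\mu}2\|\mathbf wv\|^2&(i\in\mathcal T),\\0&(\text{otherwise}).\end{cases}\tag{4}$$
Let $\beta_{\mathcal S}=(L-\mu)p(\mathcal S)$ and $\beta_{\mathcal T}=(L-\mu)p(\mathcal T)$. Multiplying the optimality condition by $u$ and by $v$, and solving the two equations, we obtain $\mathbf w^\star u=\phi(x)a$, where
$$\phi(x)=\frac{p(\mathcal S)(\mu+\beta_{\mathcal T}-\beta_{\mathcal T}x)}{\beta_{\mathcal S}\beta_{\mathcal T}(x_0-x)},\qquad x_0=\Big(1+\frac\mu{\beta_{\mathcal S}}\Big)\Big(1+\frac\mu{\beta_{\mathcal T}}\Big).$$
The numerator is nonzero at $x_0$, so $\phi$ has a pole there.

We call the memory rows and the message slots *registers*, and stack them into $X$. Each register has one writing node and one reading node, which differ only for message slots.

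At a node of $\mathcal S$, both oracles act separately on the component along $u$, with curvature $L$, and on its orthogonal complement, with curvature $\mu$. The same holds in $\mathcal T$ with $v$. Hence, one round has the form
$$X\mapsto M_0X+M_{\mathcal S}Xuu^\top+M_{\mathcal T}Xvv^\top+Bau^\top,$$
with matrices independent of $u,v,a$. An entry leading from one register to another is nonzero only if the reader of the first is the writer of the second. For $M_{\mathcal S}$ and $M_{\mathcal T}$, this node must lie in $\mathcal S$ and $\mathcal T$, respectively.

By induction, $X=X_1u^\top+\langle u,v\rangle X_2v^\top$, where the two *layers* $X_1,X_2$ start at zero and evolve as
$$\begin{pmatrix}X_1\\X_2\end{pmatrix}\mapsto M(x)\begin{pmatrix}X_1\\X_2\end{pmatrix}+\begin{pmatrix}Ba\\0\end{pmatrix},\qquad M(x)=\begin{pmatrix}M_0+M_{\mathcal S}&xM_{\mathcal S}\\M_{\mathcal T}&M_0+M_{\mathcal T}\end{pmatrix}.\tag{5}$$
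Fix $i\in\mathcal S$. Its output satisfies $\mathbf w_iu=C(X_1+xX_2)+Ea$ for constant matrices $C,E$. Therefore,
$$(1-\zeta)\sum_r\zeta^r\mathbf w_i^{(r)}u=\Gamma(\zeta,x)a,\qquad\Gamma=E+\zeta\begin{pmatrix}C&xC\end{pmatrix}(I-\zeta M(x))^{-1}\begin{pmatrix}B\\0\end{pmatrix}.\tag{6}$$
We write $\chi(\zeta,x)=\det(I-\zeta M(x))=\sum_j\chi_j(\zeta)x^j$.

### B.2 Proof of Theorem 2

**Lemma 1.** *The polynomial $\chi_j$ is divisible by $\zeta^{2\operatorname{cost}(j)}$. It is zero if $\operatorname{cost}(j)=\infty$.*

*Proof.* Expand the determinant over families of vertex-disjoint cycles on the pairs (register, layer). The power of $\zeta$ is the number of vertices covered. The power of $x$ is the number $j$ of passages from the second layer to the first.

Cut the cycles wherever they change layers. By Eq. (5), this gives $j$ paths in the first layer, each leading from a register written in $\mathcal S$ to a register read in $\mathcal T$. Their message slots form $j$ walks from $\mathcal S$ to $\mathcal T$. By disjointness, these walks traverse each edge $e$ at most $k_e$ times in each direction, so they contain at least $\operatorname{cost}(j)$ slots. The same argument applies to the $j$ paths from $\mathcal T$ to $\mathcal S$ in the second layer. ∎

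**Lemma 2.** *Suppose that the method has rate $\rho$ on the losses in Eq. (4). Then $\chi$ has a polynomial factor $Q$ that is nonzero on $\{|\zeta|<1/\rho\}\times[0,1]$, and $(x-x_0)^d$ divides $Q(1,x)$.*

*Proof.* By the Schur complement formula, $\chi\det\Gamma$ is a polynomial. Write $\det\Gamma=Q_1/Q$ in lowest terms. Then $Q$ divides $\chi$. Because $\chi(0,x)=1$, we may assume $Q(0,x)=1$.

For each $x\in[0,1]$, Eq. (6) shows that $\Gamma(\cdot,x)$ is holomorphic in $|\zeta|<1/\rho$ and that $\Gamma(1,x)=\phi(x)I$. Thus, every zero of $Q(\cdot,x)$ in this disk is a zero of $Q_1(\cdot,x)$. Coprime polynomials in two variables have finitely many common zeros. Hence, $Q(\cdot,x)$ has no zero in the disk for all but finitely many $x\in[0,1]$. Hurwitz's theorem and $Q(0,x)=1$ remove the exceptions.

Finally, $Q_1(1,x)/Q(1,x)=\phi(x)^d$ has a pole of order $d$ at $x_0$. ∎

*Proof of Theorem 2.* By Lemma 2, $\chi$ has degree at least $d$ in $x$. By Lemma 1, $c^\star:=\operatorname{cost}(d)$ is therefore finite. For $|\zeta|<1/\rho$, write
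$$Q(\zeta,x)=Q(\zeta,0)\prod_l(1-y_l(\zeta)x).$$
The $y_l(\zeta)$ are the eigenvalues of a holomorphic companion matrix $Y(\zeta)$, and they avoid $[1,\infty)$.

First, we bound them near $\zeta=0$. By (F2), there is $\lambda$ such that $\operatorname{cost}(j)\ge c^\star+\lambda(j-d)$ for all $j$. Apply (F4) to $\chi(\zeta,\cdot)$ with $t=|\zeta|^{-2\lambda}$. Since $Q$ divides $\chi$ and $\chi_0(0)=1$, Lemma 1 gives, for any $d$ distinct indices,
$$|y_{l_1}\cdots y_{l_d}|\le\frac{\sum_j|\chi_j(\zeta)|\,t^{j-d}}{|\chi_0(\zeta)|}=O(|\zeta|^{2c^\star}).\tag{7}$$

Next, let $\psi(y)=y/(1+\sqrt{1-y})^2$, with the principal square root. This function is holomorphic on $\mathbb C\setminus[1,\infty)$, where $|\psi(y)|<1$ and $|\psi(y)|\le|y|$. Let $\Psi(\zeta)$ be the $d$-th exterior power of $\psi(Y(\zeta))$, and let $N$ be its size. Its eigenvalues are the products of $d$ of the numbers $\psi(y_l)$.

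For each integer $s\ge1$, the holomorphic function $\operatorname{tr}\Psi(\zeta)^s$ is bounded by $N$ on the disk. By Eq. (7), it vanishes to order at least $2sc^\star$ at zero. The Schwarz lemma gives
$$|\operatorname{tr}\Psi(1)^s|\le N\rho^{2sc^\star}.$$
The spectral radius of $\Psi(1)$ equals $\limsup_s|\operatorname{tr}\Psi(1)^s|^{1/s}$, so it is at most $\rho^{2c^\star}$. By Lemma 2, at least $d$ of the $y_l(1)$ equal $1/x_0$. Therefore,
$$\rho^{2c^\star}\ge\psi(1/x_0)^d=\exp\big(-2d\operatorname{arcosh}\sqrt{x_0}\big).$$
The statement follows from $\sqrt{x_0}\le1+1/(q(\kappa-1))$ and $\operatorname{arcosh}(1+t)\le\sqrt{2t}$. ∎

### B.3 Proof of Corollary 2

We may assume $\rho<1$. On the losses in Eq. (4), the ECL with $\theta=1$ is an affine iteration. Its linear part $A$ is nonexpansive, since the iteration is a composition of reflected resolvents. With relaxation $\beta>0$, the output error is $C((1-\beta)I+\beta A)^re$, where $C$ and $e$ do not depend on $\beta$.

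Let $\Lambda$ be the set of roots of the minimal recurrence of the sequence $CA^re$. For relaxation $\beta$, the corresponding roots are $1-\beta+\beta\lambda$ with $\lambda\in\Lambda$. The mean of the C-ECL follows the ECL with $\beta=\theta\tau$, so every $\lambda\in\Lambda$ satisfies $\operatorname{Re}\lambda\le1-(1-\rho)/(\theta\tau)$. Since $|\lambda|\le1$,
$$\Big|\frac{1+\lambda}2\Big|^2\le1-\frac{1-\rho}{2\theta\tau}\le\exp\Big(-\frac{1-\rho}{2\theta\tau}\Big).$$
Thus, the uncompressed ECL with relaxation $1/2$ has rate $\exp(-(1-\rho)/(4\theta\tau))$ on these losses. The proof of Theorem 2 uses no other losses, and we apply it with $k_e=d$. ∎

## C Convergence Analysis of Coded Splitting

Let $h=\lceil R_k\rceil<\infty$, let $o$ be a node attaining $R_k$, and fix $\rho\in(\delta^{1/(2h)},1)$. A filter is *stable* if it has no pole in $|\zeta|\le1/\rho$. We write $\|\cdot\|_\infty$ for the maximum norm on this disk.

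For a single matrix, the next lemma is a case of Rosenbrock's structure theorem [26]. We need a common right factor for several matrices.

**Lemma 3.** *Let $\Lambda_i=\operatorname{diag}(\zeta^{h_{i1}},\dots,\zeta^{h_{id}})$ be finitely many matrices with nonnegative integer exponents satisfying $\sum_jh_{ij}=hd$, and let $Y_i$ be constant invertible matrices. There are polynomial matrices $U$ and $V_i$ such that every $V_i\Lambda_iY_iU-\zeta^hI$ has degree less than $h$.*

*Proof.* Let $\mathcal P$ be the $hd$-dimensional space of polynomial row vectors of degree less than $h$. We call a polynomial matrix $Z$ *good for $i$* if the map
$$\mathcal P\ni g\longmapsto\big((gZY_i^{-1})_j\bmod\zeta^{h_{ij}}\big)_{j\le d}$$
is bijective. This is the nonvanishing of a polynomial in the coefficients of $Z\bmod\zeta^{hd}$.

First, we show that a good matrix exists for each $i$. If $a\le h\le b$, the matrices
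$$\begin{pmatrix}\zeta^a&0\\0&\zeta^b\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\zeta^h&\zeta^a\\0&\zeta^{a+b-h}\end{pmatrix}$$
have the same determinant and the same greatest common divisor of entries, so they are unimodularly equivalent. Apply this to the smallest and largest exponents of $\Lambda_i$, and then recursively to the remaining diagonal block. We obtain unimodular $V',U'$ such that $V'\Lambda_iU'$ is upper triangular with diagonal entries $\zeta^h$.

In any nonzero polynomial combination of the rows of this matrix, the first nonzero entry is divisible by $\zeta^h$. Hence, no nonzero polynomial combination of the rows of $\Lambda_iU'$ lies in $\mathcal P$. Thus, $Z=U'^{-1}Y_i$ is good for $i$.

It follows that a generic $Z$ is good for all $i$ and has $Z(0)$ invertible. Multiplication by a scalar power series with constant term one preserves goodness, so we can make $\det Z$ constant modulo $\zeta^{hd}$. Gaussian elimination over the local ring $\mathbb R[\zeta]/(\zeta^{hd})$ then writes $Z(0)^{-1}Z$ as a product of elementary matrices of determinant one. Lifting these factors to polynomials gives a unimodular $Z$ that is good for all $i$.

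By bijectivity, there is $E_i$ of degree less than $h$ such that the $j$-th column of $(\zeta^hI+E_i)ZY_i^{-1}$ is divisible by $\zeta^{h_{ij}}$ for every $j$. Write this matrix as $V_i\Lambda_i$ and set $U=Z^{-1}$. ∎

**Lemma 4.** *Let $H_i$ be finitely many $d\times d$ filters whose determinants vanish to order at most $hd$ at zero. For every $\eta>0$, there is a polynomial matrix $U$ such that, for all sufficiently small $\epsilon>0$, there are stable filters $V_i$ with*
$$\|V_i(\zeta)H_i(\epsilon\zeta)U(\zeta)-\zeta^hI\|_\infty\le\eta.$$

*Proof.* Write $H_i=X_i\operatorname{diag}(\zeta^{h'_{ij}})Y_i$ in Smith form. Choose integers $h_{ij}\ge h'_{ij}$ with $\sum_jh_{ij}=hd$, and define $\Lambda_i$ accordingly. Apply Lemma 3 to $\Lambda_i$ and $Y_i(0)$.

In the resulting identities, replace $\zeta$ by $\zeta/\sigma$ and multiply by $\sigma^h$. Since $\Lambda_i(\zeta/\sigma)=\Lambda_i(1/\sigma)\Lambda_i(\zeta)$, a small $\sigma>0$ gives polynomial matrices $\tilde V_i,U$ with
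$$\|\tilde V_i\Lambda_iY_i(0)U-\zeta^hI\|_\infty\le\eta/2.$$
Fix these matrices and set $V_i=\tilde V_i\operatorname{diag}(\epsilon^{-h'_{ij}}\zeta^{h_{ij}-h'_{ij}})X_i(\epsilon\zeta)^{-1}$, which is stable for small $\epsilon$. Then $V_iH_i(\epsilon\zeta)U=\tilde V_i\Lambda_iY_i(\epsilon\zeta)U$, and $Y_i(\epsilon\zeta)\to Y_i(0)$ uniformly on the disk as $\epsilon\to0$. ∎

Let $\Pi$ be the averaging map $(\Pi\mathbf y)_i=\sum_jp_j\mathbf y_j$. In the rest of this section, we use the norm $\|\mathbf y\|^2=\sum_ip_i\|\mathbf y_i\|^2$, in which $2\Pi-I$ is an isometry.

**Lemma 5.** *For every $\eta>0$, the nodes can compute $\hat{\mathbf s}=K(\zeta)\mathbf y$ by stationary linear operations within the budgets, where $K$ is stable, $K(0)=0$, $K(1)=\Pi$, and $\|K-\zeta^{2h}\Pi\|_\infty\le\eta$.*

*Proof.* **Network code.** Each node $i$ fills its outgoing slots with fixed linear combinations of its incoming slots and of $d$ injected rows $\boldsymbol\xi_i$. It also reads $d$ fixed linear combinations $\mathbf b_i$ of its incoming slots. Then $\mathbf b_i=\sum_jH_{ij}\boldsymbol\xi_j$ for filters with $H_{ij}(0)=0$.

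For each pair $i\ne j$, we can choose the coefficients to route along an optimal flow. Then $\det H_{ij}=\zeta^{d\operatorname{dist}_k(i,j)}$. Hence, the Taylor coefficient of $\det H_{ij}$ of this order is a nonzero polynomial in the coefficients of the code. We fix a code for which all these polynomials are nonzero. For $i\ne o$, the determinants of $H_{io}$ and $H_{oi}$ then vanish to order at most $hd$.

**Equalization.** Multiplying all outgoing messages by $\epsilon$ replaces $H_{ij}(\zeta)$ by $H_{ij}(\epsilon\zeta)$. We do so and keep the notation $H_{ij}$. For small $\epsilon$, all these filters are stable. Applying Lemma 4 to $\{H_{io}\}$ and to $\{H_{oi}^\top\}$ gives stable filters such that
$$E_i=V_iH_{io}U\qquad\text{and}\qquad E_i'=U'H_{oi}V_i'\qquad(i\ne o)$$
are as close to $\zeta^hI$ as we wish. Replacing $V_i$ by $E_i(1)^{-1}V_i$ and $V_i'$ by $V_i'E_i'(1)^{-1}$, we also have $E_i(1)=E_i'(1)=I$. Let $E_o=E_o'=\zeta^hI$.

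**Superposition.** Let $\nu>0$. Each node $j\ne o$ injects $\boldsymb\xi_j=\nu(1-\zeta)p_jV_j'\mathbf y_j$. The root computes
$$\mathbf s=p_o\zeta^h\mathbf y_o+\frac{U'(\mathbf b_o-H_{oo}\boldsymbol\xi_o)}{\nu(1-\zeta)}=\sum_jp_jE_j'\mathbf y_j$$
and injects $\boldsymbol\xi_o=U\mathbf s$. This computation is local, and it is causal because $H_{oo}(0)=0$. The root sets $\hat{\mathbf s}_o=\zeta^h\mathbf s$, and every other node sets
$$\hat{\mathbf s}_i=V_i\mathbf b_i=\sum_jp_jE_iE_j'\mathbf y_j+\nu(1-\zeta)\sum_{j\ne o}p_jV_iH_{ij}V_j'\mathbf y_j.$$
The filter in the second term vanishes at $\zeta=1$, and it is uniformly small once $\nu$ is chosen small. Both filters vanish at $\zeta=0$. ∎

*Proof of Theorem 1.* If a cut has budget less than $d$, the flow distance between its sides is infinite, and Theorem 2 excludes every rate. Otherwise, apply Theorem 2 to two nodes attaining $D_k$, and let their weights tend to $1/2$. Since $\operatorname{arcosh}\frac{\kappa+1}{\kappa-1}=\log(1/\delta)$, this proves the lower bound.

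For the upper bound, run Eq. (3) with $\alpha=\sqrt{\mu L}$ and with $\hat{\mathbf s}$ from Lemma 5. Then $\mathbf z=J\mathbf y$ with $J=2K-\zeta^{2h}I$. The iteration is well defined because $J(0)=0$. Since $\|J\|_\infty\le\rho^{-2h}+2\eta$, we can choose $\eta$ so that $\delta\|J\|_\infty<1$.

Let $\bar{\mathbf z}_i=\mathbf w^\star+\nabla f_i(\mathbf w^\star)/\alpha$ and $\bar{\mathbf y}_i=\mathbf w^\star-\nabla f_i(\mathbf w^\star)/\alpha$. Optimality gives $\bar{\mathbf z}=(2\Pi-I)\bar{\mathbf y}=J(1)\bar{\mathbf y}$. Hence,
$$\mathbf z-\frac{\bar{\mathbf z}}{1-\zeta}=J(\zeta)\Big(\mathbf y-\frac{\bar{\mathbf y}}{1-\zeta}\Big)+\frac{J(\zeta)-J(1)}{1-\zeta}\bar{\mathbf y},$$
where the last term is stable. Let $e_t^2=\sum_{r\le t}\rho^{-2r}\|\mathbf z^{(r)}-\bar{\mathbf z}\|^2$. By (F1), causality, and Parseval's identity on $|\zeta|=1/\rho$, we have
$$e_t\le\delta\|J\|_\infty e_t+C,$$
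with $C$ independent of $t$. Thus, $e_t$ is bounded and $\|\mathbf z^{(r)}-\bar{\mathbf z}\|=O(\rho^r)$. The proximal operator is nonexpansive and maps $\bar{\mathbf z}_i$ to $\mathbf w^\star$, so the method has rate $\rho$. ∎

## D Convergence Analysis of F-ECL

### D.1 Proof of Theorem 3

Because $\sum_ip_i\nabla f_i(\mathbf w^\star)=\mathbf 0$, each tree $G_c$ carries a flow $\lambda^c_{ij}=-\lambda^c_{ji}$ with $\sum_j\lambda^c_{ij}=p_i\nabla f_i(\mathbf w^\star)[c]$. Then
$$\bar{\mathbf z}_{i|j}[c]=\mathbf w^\star[c]+\frac{\lambda_{ij}^c}{\alpha\omega^c_{ij}}$$
is a fixed point with output $\mathbf w^\star$. Below, all variables denote deviations from this fixed point.

Fix a row $c$ and a node $i$ at depth $l$ in $G_c$. Let $w$ and $\alpha g$ be the deviations of $\mathbf w_i[c]$ and $\nabla f_i(\mathbf w_i)[c]$. Let $u_j$, for $j\ge1$, be the messages from the children, with weights $\omega_j$, and let $v$ be the message from the parent. We regard the loss as an additional child, with $u_0=w-g$ and $\omega_0=p_i$. Define
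$$\omega=\sum_{j\ge0}\omega_j,\qquad\bar u=\frac1\omega\sum_{j\ge0}\omega_ju_j.$$

The parent edge has weight $\omega$, so the optimality condition of Line 1 is $2w=\bar u+v$. At the root, the same holds with $v:=\bar u$. Thus, the node sends $\bar u$ to its parent and $u_j'=v+\bar u-u_j$ to the child $j$, where $u'_0=w+g$. We have
$$\sum_{j\ge0}\omega_j\|u_j'\|^2=\omega\|v\|^2+\sum_{j\ge0}\omega_j\|u_j-\bar u\|^2.$$
For $\gamma=\delta^{-1/h}>1$, this implies
$$\gamma^{1+l}\omega\|\bar u\|^2+\gamma^{1-l}\sum_{j\ge0}\omega_j\|u_j'\|^2\le\gamma^{1-l}\omega\|v\|^2+\gamma^{1+l}\sum_{j\ge0}\omega_j\|u_j\|^2.\tag{8}$$
At the root, the first terms on the two sides cancel.

We define $\Phi$ by reweighting the terms of $\|\mathbf z-\bar{\mathbf z}\|_\omega^2$. On an edge whose lower endpoint has depth $l$, the upward message receives the factor $\gamma^l$ and the downward message receives $\gamma^{1-l}$. Summing Eq. (8) over the nodes and rows, and using $l\le h$, we obtain
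$$\gamma\Phi^{(r+1)}-\Phi^{(r)}\le\sum_ip_i\Big(\gamma^{1+h}\sum_c\|w-g\|^2-\gamma^{1-h}\sum_c\|w+g\|^2\Big).$$
By (F1), $\sum_c\|w-g\|^2\le\delta^2\sum_c\|w+g\|^2$ at every node. Since $\gamma^{2h}\delta^2=1$, we get $\Phi^{(r+1)}\le\delta^{1/h}\Phi^{(r)}$.

The ratio between any two factors in $\Phi$ is at most $\delta^{-2}$, which proves the bound. The outputs converge at the same rate because $\mathbf w_i^{(r)}[c]$ is the midpoint of $\mathbf z_{i|j}^{(r)}[c]$ and $\mathbf z_{j|i}^{(r+1)}[c]$. ∎

### D.2 Proof of Corollary 1

By Theorem 3, it suffices to find $d$ trees of depth at most $4\ell R_k$ that use each edge at most $24\ell k_e$ times. We adapt the merging argument of [27].

Let $o$ attain $R_k$. By (F2) and Markov's inequality, every node $i\ne o$ has at least $d/2$ paths to $o$ with at most $2R_k$ edges each, which together use each edge at most $k_e$ times.

Give the edges arbitrary prices $c_e>0$, and regard $e$ as an interval of length $c_e$. For a set $\mathcal X\ni o$ of active nodes and $i\in\mathcal X\setminus\{o\}$, let $\pi_i$ be the least price of a walk with at most $4R_k$ edges from $i$ to another active node. Consider the half-open initial segments of price $\pi_i/2$ of the paths from $i$.

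Segments from different nodes $i,j$ are disjoint. Otherwise, a walk with at most $4R_k$ edges would join $i$ and $j$ at a price below $\max\{\pi_i,\pi_j\}$. Therefore,
$$\sum_i\pi_i\le\frac4d\sum_ek_ec_e.$$

The cheapest walks define a graph on $\mathcal X$ in which only $o$ can be isolated. Take a spanning forest of this graph and color it properly with two colors. Deactivate the nodes other than $o$ in the color class containing more of them. Each deactivated node has a neighbor that remains active, and $|\mathcal X\setminus\{o\}|$ is at least halved.

Starting from $\mathcal X=\mathcal V$, only $o$ remains after $\ell$ phases. A breadth-first tree in the union of the walks has depth at most $4\ell R_k$ and price at most $(4\ell/d)\sum_ek_ec_e$.

Since the prices were arbitrary, the separating hyperplane theorem gives a distribution over trees of this depth that contains each $e$ with probability at most $4\ell k_e/d$. Draw $d$ trees independently. By the Chernoff bound, a given edge is used more than $24\ell k_e$ times with probability at most $2^{-24\ell}\le n^{-24}$. A union bound completes the proof. ∎

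### D.3 Proof of Theorem 4

Sufficiency follows from Theorem 3. For necessity, fix a partition $\mathcal V_1,\dots,\mathcal V_t$ with $t\ge2$. Give every node the loss $\frac\mu2\|\mathbf w\|^2$. At one node of each part $\mathcal V_l$, add a linear term with coefficient $a_l\in\mathbb R^d$ in the first column. We consider only this column.

Run the method from zero. The limits of all registers, and $\mathbf w^\star$, are linear in $a=(a_1,\dots,a_t)$. The subspace $\mathcal Z=\{a:\mathbf w^\star=0\}$ has dimension $(t-1)d$. Let $b_l$ collect the limiting messages that enter or leave $\mathcal V_l$, and let $K_l$ be the total budget of the edges leaving $\mathcal V_l$.

First, $(b_1,\dots,b_t)$ determines $a$. Indeed, suppose that all these messages vanish. Keep the limiting registers and the data inside $\mathcal V_l$, and set all other registers and linear terms to zero. This is a fixed point at which the outside nodes output zero. Unconditional convergence then forces $a_l=0$.

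Second, $b_l$ has rank at most $K_l$ on $\mathcal Z$. When $a_l=0$, every sequence computed inside $\mathcal V_l$ is a filter applied to at most $K_l$ incoming sequences. Hence, on $\{a_l=0\}$, the map from $a$ to the generating functions of the boundary messages and the outputs of $\mathcal V_l$ has rank at most $K_l$. Multiplying by $1-\zeta$ and letting $\zeta\uparrow1$ gives the same bound for $(b_l,\mathbf w^\star)$. On the whole space, this pair therefore has rank at most $K_l+d$. Restricting to $\mathcal Z$ lowers its rank by $d$.

By the first claim, we can select $(t-1)d$ crossing messages that are linearly independent on $\mathcal Z$. Each occurs in two of the lists $b_l$. By the second claim, $2(t-1)d\le\sum_lK_l$. The right side is twice the total budget between the parts, and (F3) applies. ∎

## E Time-varying Methods

*Proof of Theorem 5.* The condition $\operatorname{dist}_{Pk}(i,j)\le P$ is equivalent to $\operatorname{cost}(d/P)\le d$.

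**Upper bound.** Between any two nodes, there is a flow of value $d/P^\star$ with average length at most $P^\star$. At least half of it uses paths of length at most $2P^\star$. Repeating this part for $\lceil2P^\star\rceil$ rounds delivers $d$ units within $4P^\star$ rounds. By integrality, the time-expanded network contains $d$ such paths with disjoint message slots.

As in Lemma 5, a generic linear code on this network has an invertible $d\times d$ transfer matrix from each node to a fixed root. If the senders premultiply by the inverses, the root receives $\sum_jp_j\mathbf y_j$. A second generic code, inverted at the receivers, broadcasts this sum. Thus, one step $\mathbf z\leftarrow(2\Pi-I)\mathbf y$ takes at most $8P^\star$ rounds, and it contracts by $\delta$ by (F1).

**Lower bound.** Let $\mathcal S$ and $\mathcal T$ be single nodes for which $d/P^\star$ is the largest flow value of cost at most $d$. Use the losses in Eq. (4), and fix the randomness. Eq. (5) holds with time-dependent matrices, so $\mathbf w_i^{(r)}u=\Gamma_r(x)a$ for a polynomial matrix $\Gamma_r$.

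Treat $a$ as $d$ additional registers that are copied in every round. By the Cauchy-Binet formula, each minor of $\Gamma_r$ is a sum over families of at most $d$ trajectories, which occupy distinct pairs (register, layer) in each round. A family contributing $x^j$ contains $j$ walks from $\mathcal T$ to $\mathcal S$ in the second layer. These walks have total length at most $dr$, and they use each direction of an edge at most $rk_e$ times. Hence, $\operatorname{cost}(j/r)\le d$, and so $j\le rd/P^\star$.

It follows that the polynomial
$$F_r(x)=\det\big[(x_0-x)(\Gamma_r(x)-\phi(x)I)\big]$$
has degree at most $N=d+rd/P^\star$. Its value at $x_0$ is a nonzero constant, independent of $r$ and of the randomness.

The function $\log|F_r(x)|+N\log|\psi(1/x)|$ is subharmonic outside $[0,1]$, including at infinity, and $|\psi(1/x)|\to1$ as $x$ approaches $[0,1]$. Let $\nu$ be the harmonic measure on $[0,1]$ seen from $x_0$. Then
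$$\int\log|F_r|\,d\nu\ge\log|F_r(x_0)|-2N\operatorname{arcosh}\sqrt{x_0}.$$
We have $|F_r|\le x_0^d\|\Gamma_r-\phi I\|^d$ on $[0,1]$. Applying Jensen's inequality and taking expectations, we obtain
$$\int\mathbb E\|\Gamma_r(x)-\phi(x)I\|\,d\nu(x)\ge c\exp\Big(-\frac{2r}{P^\star}\operatorname{arcosh}\sqrt{x_0}\Big)$$
for some $c>0$ independent of $r$.

The guarantee in the statement, applied to the coordinate vectors $a$, would make the left side $O(\rho^r)$. As the weights of the two nodes tend to $1/2$, we have $\operatorname{arcosh}\sqrt{x_0}\to\log(1/\delta)$. This contradicts $\rho<\delta^{2/P^\star}$. ∎
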